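# A Short Convergence Proof for ZOFOSGDA via the Square Root of the Inner Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

ZOFOSGDA is a variance-reduced descent–ascent method for minimax problems that are nonsmooth in the outer variable and satisfy a projected Polyak–Łojasiewicz (PŁ) condition in the inner variable. Its existing analysis uses a common differentiability set, quadratic growth, an envelope identity, and an averaged PŁ inequality. We give a proof that needs none of these. They are replaced by one observation: the square root of the inner optimality gap is Lipschitz in the outer variable. This follows from first-order optimality at a single point. Lyapunov descent then comes from one projected-step inequality, applied once to each variable. We recover the original theorem with its explicit constants, for all of its admissible parameters, together with its Goldstein-stationarity and oracle-complexity guarantees.

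## 1 Introduction

Robust and adversarial learning lead to minimax objectives that may be nonsmooth in the model parameters and nonconcave in the adversary's variable. For problems of this kind with a smooth, projected-PŁ inner objective, Anonymous (2026), cited below as [Z], introduced ZOFOSGDA. The main theorem of [Z] is Theorem 5.4, stated with explicit constants as Theorem E.1. It bounds the mean-square projected-gradient mappings at the output.

The central difficulty is that the outer update uses the current inner point, whereas the value function uses an inner maximizer. The proof in [Z] compares outer gradients at these two points. It must therefore show that both gradients exist, that one of them is the gradient of the value function, and that the points are close.

We work directly with the inner gap $\Delta(x,y)=\max_{y'}f(x,y')-f(x,y)$. Once $\sqrt{\Delta}$ is known to be Lipschitz in $x$, the slope of $\Delta$ in $x$ is at most a constant times $\sqrt\Delta$. This is the quantity that the PŁ condition controls. Table 1 compares the two proofs.

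**Table 1:** Statements supporting the main theorem.

| Step | In [Z] | Here | Change |
|---|---|---|---|
| Outer-gradient tracking | 3.5, 4.5, 4.6, D.3, D.4, D.5 | 4.2, 4.3 | one maximum-point argument |
| Lyapunov descent | D.7, D.8, D.11 | D.1, D.2 | one inequality used twice |
| Smoothing and estimator errors | 4.4, 5.3, D.1, D.2, D.9, D.10 | 4.1, D.3 | same standard arguments |

The contributions are the following.

1. We prove a sharp Lipschitz bound for the square root of the gap (Lemma 4.2). The proof uses no derivative in $x$, no auxiliary trajectory, and no distance to the solution set.
2. We deduce a convergence bound (Theorem 5.1) that contains [Z, Theorem E.1], with weaker parameter restrictions and smaller constants. The algorithm, the form of the potential, and the complexity orders are those of [Z]. No lemma of [Z] is used.

## 2 Related Work

To our knowledge, [Z] contains the only earlier proof of this theorem. The tools involved come from two areas.

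### 2.1 Nonsmooth Optimization

Zhang et al. (2020) established finite-time guarantees in terms of the subdifferential of Goldstein (1977). Lin et al. (2022) connected it with ball smoothing, Chen et al. (2023) added variance reduction, and Liu et al. (2024) treated constraints. The smoothing and two-point estimates in Lemma 4.1 go back to Flaxman et al. (2005), Yousefian et al. (2012), and Shamir (2017). As in [Z], we obtain the variance constant from the spherical Poincaré inequality.

Lemma D.3 is the usual SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018). Lemma D.1 is a projected form of the descent inequality used for PAGE (Li et al., 2021). Related proximal inequalities appear in Reddi et al. (2016) and Li & Li (2018). We claim no novelty for these tools.

### 2.2 Minimax Optimization

Potentials that add a multiple of the inner gap to the value function were used by Yang et al. (2020; 2022). The closest smooth analysis is that of SPIDER-GDA by Chen et al. (2022), who also weight the gap by the stepsize ratio. These works rely on the Danskin-type lemma of Nouiehed et al. (2019) and on consequences of PŁ such as quadratic growth (Karimi et al., 2016). Ha (2026, Lemma B.2) derives the smooth tracking bound through an inner gradient flow. Quadratic growth can also be obtained from Ekeland's principle (see Liao et al., 2024). Among nonsmooth results, Shi & Luo (2026) assume inner concavity, while Khan & Xu (2026) assume a composite structure.

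Taking the square root of a PŁ gap is classical; see Karimi et al. (2016). Examining a maximum point of the difference of two functions is the comparison method for Hamilton–Jacobi and eikonal equations (Crandall & Lions, 1983; Ishii, 1987). Lemma 4.2 combines these two ideas. We have not seen this argument in a minimax analysis.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean, and $d$ is the outer dimension. The random vectors $u$ and $\hat u$ are uniform on the unit ball and unit sphere of $\mathbb R^d$, respectively. Put $\nu:=\mathbb E\|u\|^2\le1$. We write $\mathcal X_r$ for the closed $r$-neighborhood of $\mathcal X$.

For a closed convex set $K$ with projection $\mathcal P_K$, a point $z\in K$, and a stepsize $\alpha>0$, let
$$G_{K,\alpha}(z,h):=\frac{z-\mathcal P_K(z-\alpha h)}{\alpha}.$$
The map $G=G_{K,\alpha}(z,\cdot)$ is the projection onto $(z-K)/\alpha$, a convex set containing $0$. It is therefore nonexpansive, and the variational inequality for projections gives, for all $h,h'$,
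$$\langle h,G(h)\rangle\ge\|G(h)\|^2,\qquad \langle h-G(h),\,G(h)-G(h')\rangle\ge0. \tag{1}$$

### 3.2 Problem Setting and Assumptions

The problem is
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=\mathbb E_\xi f(x,y;\xi).$$
Write $z=(x,y)$, and define
$$\Phi(x):=\max_{y\in\mathcal Y}f(x,y),\qquad \Delta(x,y):=\Phi(x)-f(x,y),$$
$$G_y(x,y):=\frac{\mathcal P_{\mathcal Y}(y+\lambda\nabla_yf(x,y))-y}{\lambda}=-G_{\mathcal Y,\lambda}(y,-\nabla_yf(x,y)).$$
Fix radii $0<\delta<\bar\delta$. The following assumptions of [Z] are in force throughout.

**Assumption 3.1 (Regularity).** The sets $\mathcal X,\mathcal Y$ are nonempty, closed, and convex, and $\mathcal Y$ is compact. On $\mathcal X_{\bar\delta}\times\mathcal Y$, the function $f$ is $L$-Lipschitz, each $f(x,\cdot)$ has a $C^1$ extension near $\mathcal Y$, and $\nabla_yf$ is $L_{fy}$-Lipschitz in $z$.

**Assumption 3.2 (Projected PŁ).** There are $\mu,\bar\lambda>0$ such that $\|G_y\|^2\ge2\mu\Delta$ on $\mathcal X_{\bar\delta}\times\mathcal Y$ whenever $0<\lambda\le\bar\lambda$.

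We always take $\lambda\le\bar\lambda$. The assumption in [Z] is printed with $\mu\ge0$, but the constants of its theorem require $\mu>0$.

**Assumption 3.3 (Oracles).** The sample function is jointly measurable and integrable in $\xi$. Almost surely it is $L(\xi)$-Lipschitz on $\mathcal X_{\bar\delta}\times\mathcal Y$, where $\mathbb EL(\xi)^2\le L^2$. On $\mathcal X\times\mathcal Y$, the gradient $\nabla_yf(z;\xi)$ is unbiased, has variance at most $\bar\sigma_y^2$, and satisfies
$$\mathbb E\|\nabla_yf(z;\xi)-\nabla_yf(z';\xi)\|^2\le L_{y,\mathrm{ms}}^2\|z-z'\|^2.$$

Let $\ell\in[0,L_{fy}]$ be any constant such that, for all $x,x'\in\mathcal X_{\bar\delta}$ and $y,y'\in\mathcal Y$,
$$\langle\nabla_yf(x,y)-\nabla_yf(x',y),\,y'-y\rangle\le\ell\,\|x-x'\|\,\|y'-y\|. \tag{2}$$
The choice $\ell=L_{fy}$ always works. Set $\kappa:=\ell/\mu$.

### 3.3 Background for Nonsmooth Analysis

For Lipschitz $F$, the Goldstein subdifferential is $\partial_\delta F(x):=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x')$, where $\partial F$ is the Clarke subdifferential.

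We recall the following from Clarke (1990). The map $\partial F$ has a closed graph and nonempty convex values bounded by the Lipschitz constant. It contains $\nabla F$ wherever the gradient exists, and $\partial(F_1+F_2)\subseteq\partial F_1+\partial F_2$. By Carathéodory's theorem, $\partial_\delta F$ also has a closed graph and compact values. These facts are needed only for the stationarity corollaries.

## 4 Proposed Analysis

### 4.1 Generalized Goldstein Stationarity

The criteria of [Z] use the residuals $\mathfrak r_y:=\|G_y(x,y)\|$ and
$$\mathfrak r_x:=\min_{h\in\partial_\delta[f(\cdot,y)](x)}\|G_{\mathcal X,\gamma}(x,h)\|,\qquad \mathfrak r_\Phi:=\min_{h\in\partial_\delta\Phi(x)}\|G_{\mathcal X,\gamma}(x,h)\|.$$
A pair is a generalized Goldstein stationary point (GGSP) at accuracy $\epsilon$ if $\mathfrak r_x,\mathfrak r_y\le\epsilon$. A point is a projected GGSP of $\Phi$ if $\mathfrak r_\Phi\le\epsilon$. The expected versions bound the means of these residuals.

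### 4.2 Randomized Smoothing and the Inner Gap

For a function $F$ of $x$, define
$$F_\delta(x):=\mathbb E_uF(x+\delta u),\qquad g_F(x,\hat u):=\frac d{2\delta}\big[F(x+\delta\hat u)-F(x-\delta\hat u)\big]\hat u.$$
Smoothing in $x$ alone gives $f_\delta$, $\Phi_\delta$, and $\Delta_\delta=\Phi_\delta-f_\delta\ge0$. The outer mapping is
$$G_x(x,y):=G_{\mathcal X,\gamma}(x,\nabla_xf_\delta(x,y)).$$

**Lemma 4.1 (Smoothing).** *If $F$ is $M$-Lipschitz on $\mathcal X_{\bar\delta}$, then $F_\delta$ is $C^1$ near $\mathcal X$, and on $\mathcal X$:*

1. *$\nabla F_\delta=\mathbb E\,g_F$, and this gradient is $(M\sqrt d/\delta)$-Lipschitz;*
2. *$\mathbb E\|g_F\|^2\le2dM^2$.*

The next lemma is the only geometric input.

**Lemma 4.2 (Square root of the gap).** *Let $s:=\sqrt{2\mu\Delta}$. For all $x,x'\in\mathcal X_{\bar\delta}$ and $y\in\mathcal Y$,*
$$|s(x,y)-s(x',y)|\le\ell\,\|x-x'\|.$$

**Corollary 4.3 (Outer-gradient tracking).** *On $\mathcal X\times\mathcal Y$,*
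$$\|\nabla\Phi_\delta-\nabla_xf_\delta\|=\|\nabla_x\Delta_\delta\|\le\kappa\big(\|G_y\|+\sqrt\nu\,L_{fy}\delta\big).$$

**Remark.** The constant in Lemma 4.2 is sharp. Take $f(x,y)=\ell xy-\mu y^2/2$, $\mathcal X=[-1,1]$, $\bar\lambda=1/\mu$, and a sufficiently large interval $\mathcal Y$ centered at $0$. Then $s=|G_y|=|\ell x-\mu y|$.

### 4.3 The ZOFOSGDA Method

Write $g(z;\xi,\hat u):=g_{f(\cdot,y;\xi)}(x,\hat u)$.

**Algorithm 1** (from [Z]). Start at $z_0\in\mathcal X\times\mathcal Y$. For $t=0,\dots,T-1$:

1. If $q$ divides $t$, let $w_t$ be the mean of $B_x$ samples of $g(z_t;\xi,\hat u)$, and let $v_t$ be the mean of $B_y$ samples of $\nabla_yf(z_t;\xi)$.
2. Otherwise, set
$$w_t=w_{t-1}+\frac1{b_x}\sum_{i=1}^{b_x}\big[g(z_t;\xi_i,\hat u_i)-g(z_{t-1};\xi_i,\hat u_i)\big],$$
$$v_t=v_{t-1}+\frac1{b_y}\sum_{i=1}^{b_y}\big[\nabla_yf(z_t;\xi_i')-\nabla_yf(z_{t-1};\xi_i')\big].$$
3. Set $x_{t+1}=\mathcal P_{\mathcal X}(x_t-\gamma w_t)$ and $y_{t+1}=\mathcal P_{\mathcal Y}(y_t+\lambda v_t)$.

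Return $z_R$, where $R$ is independent of the run and uniform on $\{0,\dots,T-1\}$.

## 5 Convergence Guarantees

As in [Z], we assume that newly drawn samples and directions are mutually independent and independent of the past, and that $\Phi_\delta^\star:=\inf_{\mathcal X}\Phi_\delta>-\infty$.

Given a weight $\chi$, put $a:=\chi\gamma/\lambda$ and
$$\Psi:=\Phi_\delta+a\Delta_\delta=f_\delta+(1+a)\Delta_\delta=(1+a)\Phi_\delta-af_\delta. \tag{3}$$
Write $\Psi_t:=\Psi(z_t)$, and set
$$\bar\sigma_x^2:=2dL^2,\qquad A_q:=q\left(\frac{d^2L^2}{\delta^2b_x}+\frac{L_{y,\mathrm{ms}}^2}{b_y}\right).$$
The optimization, sampling, and smoothing errors are
$$D:=\frac{\Psi_0-\Phi_\delta^\star}{\gamma T},\qquad \Sigma:=\frac{\bar\sigma_x^2}{B_x}+\chi\frac{\bar\sigma_y^2}{B_y},\qquad \beta:=\chi L_{fy}^2\delta^2.$$

**Theorem 5.1 (Convergence).** *Let $\chi\ge\max\{1,128\kappa^2\}$, and suppose that $\gamma,\lambda>0$ satisfy*
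$$\lambda\le\min\Big\{\bar\lambda,\frac1{L_{fy}}\Big\},\qquad \gamma\le\min\Big\{\frac\lambda\chi,\ \frac{\delta}{(1+2a)L\sqrt d},\ \frac1{\sqrt{32\chi}\,L_{fy}}\Big\},\qquad A_q\lambda^2\le\frac1{48}. \tag{4}$$
*Then*
$$\mathbb E\big[\|G_x(z_R)\|^2+\chi\|G_y(z_R)\|^2\big]\le10D+11\Sigma+15\beta. \tag{5}$$

To state the original theorem, we recall its constants. Let $L_{xy}$ be such that $\nabla_xf(x,\cdot)$ is $L_{xy}$-Lipschitz for almost every $x\in\mathcal X_{\bar\delta}$; the value obtained in [Z] is $L_{xy}=L_{fy}$. For $0<\lambda_{\mathrm{qg}}\le\min\{\bar\lambda,1/L_{fy},1/(2\mu)\}$, put
$$C_r:=\frac{2\lambda_{\mathrm{qg}}L_{xy}^2}{(1-\sqrt{1-\lambda_{\mathrm{qg}}\mu})^2}.$$

**Corollary 5.2 (Theorems 5.4 and E.1 of [Z]).** *Set*
$$\chi=\max\{2,512C_r/\mu\},\qquad C_e=4+4\chi+32C_r/\mu,\qquad C_\delta=L_{fy}^2(4\chi+16C_r/\mu).$$
*Suppose that $0<\lambda\le\min\{\bar\lambda,1/L_{fy}\}$ and*
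$$0<\gamma\le\min\Big\{\frac\lambda\chi,\ \frac{\delta}{2(1+2a)L\sqrt d},\ \frac1{\sqrt{32\chi}\,L_{fy}}\Big\},\qquad C_eA_q\max\{\gamma^2,\lambda^2\}\le\frac14.$$
*Then*
$$\mathbb E\big[\|G_x(z_R)\|^2+\|G_y(z_R)\|^2\big]\le\mathcal E_T:=12D+(12C_e+2)\Big(\frac{\bar\sigma_x^2}{B_x}+\frac{\bar\sigma_y^2}{B_y}\Big)+12C_\delta\delta^2.$$

The next two statements recover Corollaries 5.5–5.9 of [Z].

**Corollary 5.3 (Goldstein stationarity).** *Under the conditions of Theorem 5.1, the residuals at $z_R$ satisfy*
$$\mathbb E\max\{\mathfrak r_x,\mathfrak r_y,\mathfrak r_\Phi\}^2\le17(D+\Sigma+\beta). \tag{6}$$
*Under those of Corollary 5.2, they also satisfy*
$$\mathbb E[\mathfrak r_x^2+\mathfrak r_y^2]\le\mathcal E_T,\qquad \mathbb E\,\mathfrak r_\Phi^2\le(1+C_r/\mu)(\mathcal E_T+\nu L_{fy}^2\delta^2).$$
*If one of these bounds is at most $\epsilon^2$, each residual in it has mean at most $\epsilon$. If it is at most $\eta\epsilon^2$, those residuals are simultaneously at most $\epsilon$ with probability at least $1-\eta$.*

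**Corollary 5.4 (Oracle complexity).** *Suppose that $\Psi_0-\Phi_\delta^\star\le\Delta_{\mathrm{pot}}$ for $a=1/2$ and all small $\delta$, where $\Delta_{\mathrm{pot}}\ge1$. There is a problem-dependent $c_\delta>0$ such that, for all small $\epsilon$ and $0<\delta\le c_\delta\epsilon$, both expected GGSP criteria are attained with*
$$O(\Delta_{\mathrm{pot}}d^{3/2}\delta^{-1}\epsilon^{-3})\ \text{function queries},\qquad O(\Delta_{\mathrm{pot}}d^{1/2}\delta^{-1}\epsilon^{-3})\ \text{inner-gradient queries}.$$
*Replacing $\epsilon$ by $\sqrt\eta\,\epsilon$ in these choices gives both criteria at accuracy $\epsilon$ with probability at least $1-\eta$.*

## 6 Conclusion

The convergence of ZOFOSGDA follows from a Lipschitz bound on $\sqrt\Delta$ together with standard estimates for smoothing, projected steps, and recursive estimators. The resulting proof covers every parameter choice allowed in [Z], and it never differentiates the original objective in the outer variable.

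## A Structural Distinction from Prior Work

The tracking argument in [Z] has four ingredients:

- a set on which all outer slices are differentiable, built from Rademacher's theorem and a density argument;
- quadratic growth, proved by bounding the length of an infinite ascent sequence;
- an envelope identity at differentiability points;
- a PŁ inequality for the averaged gap.

None of these is proved or used below. Lemma 4.2 compares two inner problems directly.

The descent argument in [Z] expands the potential in both variables and balances the cross terms with separately weighted Young inequalities. It bounds the computed mappings and converts them to exact mappings at the end. Here each variable takes one inexact projected descent step on $\Psi$, and Lemma D.1 bounds its exact mapping directly.

## B Proof Roadmap

1. Lemma 4.2 and Corollary 4.3 bound the bias of the outer step.
2. Lemma D.1, used twice, bounds the mappings by the decrease of $\Psi$ and the estimator errors (Lemma D.2).
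3. Lemma D.3 bounds the estimator errors by the mappings.
4. Eliminating the errors between these two linear inequalities proves Theorem 5.1.

## C Proofs for Problem Geometry and Smoothing

### C.1 Proof of Lemma 4.1

For smooth $F$, the divergence theorem gives
$$\nabla F_\delta(x)=\frac d\delta\,\mathbb E[F(x+\delta\hat u)\hat u].$$
Both $F_\delta$ and the right side are stable under locally uniform limits of $F$. Mollification therefore extends the formula, and $C^1$ regularity, to Lipschitz $F$. By symmetry of $\hat u$, the right side equals $\mathbb E\,g_F$. For a unit vector $e$,
$$\langle\nabla F_\delta(x)-\nabla F_\delta(x'),e\rangle\le\frac{dM}\delta\|x-x'\|\,\mathbb E|\langle\hat u,e\rangle|\le\frac{M\sqrt d}\delta\|x-x'\|,$$
since $\mathbb E\langle\hat u,e\rangle^2=1/d$. This proves part 1.

For part 2, write $g_F=d\,\phi(\hat u)\hat u$, where $\phi$ is odd, $M$-Lipschitz, and bounded by $M$. The case $d=1$ is immediate. For $d\ge2$, the spherical Poincaré inequality states that an $M$-Lipschitz function on the unit sphere has variance at most $M^2/(d-1)$ (Bakry et al., 2014). Since $\phi$ has mean zero, $\mathbb E\|g_F\|^2\le d^2M^2/(d-1)\le2dM^2$. ∎

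### C.2 Proof of Lemma 4.2

Let $y$ maximize the continuous function $s(x,\cdot)-s(x',\cdot)$ on the compact set $\mathcal Y$. Abbreviate
$$s=s(x,y),\quad s'=s(x',y),\quad h=\nabla_yf(x,y),\quad h'=\nabla_yf(x',y),\quad G=G_y(x,y).$$
By symmetry in $x,x'$, it suffices to show $s-s'\le\ell\|x-x'\|$, and we may assume $s>s'$. Assumption 3.2 gives $\|G\|\ge s>0$, and (1) gives $\langle h,G\rangle\ge\|G\|^2$.

Since $y+\lambda G\in\mathcal Y$, the direction $G$ is feasible at $y$. We claim that
$$\langle h',G\rangle\le\frac{s'}s\langle h,G\rangle.$$
If $s'>0$, the derivative of the maximized function along $G$ is $-\mu\langle h,G\rangle/s+\mu\langle h',G\rangle/s'$, and it must be nonpositive. If $s'=0$, then $y$ maximizes $f(x',\cdot)$, so $\langle h',G\rangle\le0$. The claim holds in both cases.

Using (2) with $y'=y+\lambda G$, we conclude that
$$\ell\|x-x'\|\,\|G\|\ \ge\ \langle h-h',G\rangle\ \ge\ \Big(1-\frac{s'}s\Big)\|G\|^2\ \ge\ (s-s')\|G\|.$$
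Divide by $\|G\|$. ∎

### C.3 Proof of Corollary 4.3

Factor the difference of squares in $\Delta=s^2/(2\mu)$ and apply Lemma 4.2 to both factors. For a small vector $e$, this gives
$$|\Delta(x+\delta u+e,y)-\Delta(x+\delta u,y)|\le\kappa\|e\|\Big(s(x,y)+\ell\delta\|u\|+\tfrac12\ell\|e\|\Big).$$
Average over $u$, divide by $\|e\|$, and let $e\to0$. The function $\Delta_\delta(\cdot,y)$ is differentiable by Lemma 4.1, because $\Phi$ and $f(\cdot,y)$ are $L$-Lipschitz. Hence
$$\|\nabla_x\Delta_\delta\|\le\kappa(s+\ell\delta\,\mathbb E\|u\|).$$
Finally, $s\le\|G_y\|$, $\ell\le L_{fy}$, and $\mathbb E\|u\|\le\sqrt\nu$. ∎

## D Technical Lemmas for the Convergence Analysis

Assume the conditions of Theorem 5.1. Define the errors $e_t^x:=w_t-\nabla_xf_\delta(z_t)$ and $e_t^y:=v_t-\nabla_yf(z_t)$, and put
$$S_t:=\|G_x(z_t)\|^2+\chi\|G_y(z_t)\|^2,\qquad E_t:=\|e_t^x\|^2+\chi\|e_t^y\|^2.$$
Let $S:=\frac1T\sum_{t<T}\mathbb ES_t$ and $E:=\frac1T\sum_{t<T}\mathbb EE_t$. Thus $S$ is the left side of (5).

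### D.1 One Projected Step

**Lemma D.1.** *Let $z\in K$, $z^+=\mathcal P_K(z-\alpha w)$, and $G=G_{K,\alpha}(z,\cdot)$. For every vector $h$,*
$$\|z^+-z\|^2\le2\alpha^2\big(\|G(h)\|^2+\|w-h\|^2\big). \tag{7}$$
*If a function $F$ and a vector $g$ satisfy*
$$F(z^+)\le F(z)+\langle g,z^+-z\rangle+\frac1{2\alpha}\|z^+-z\|^2, \tag{8}$$
*then also*
$$\|G(h)\|^2\le\frac4\alpha\big[F(z)-F(z^+)\big]+4\|w-h\|^2+6\|g-h\|^2. \tag{9}$$

*Proof.* Put $r=G(w)=(z-z^+)/\alpha$ and $p=G(g)$. Nonexpansiveness gives (7). By (1),
$$\begin{aligned}
2\langle g,r\rangle&=2\langle g,p\rangle+2\langle w,r-p\rangle+2\langle g-w,r-p\rangle\\
&\ge2\|p\|^2+2\langle r,r-p\rangle-\|r-p\|^2-\|g-w\|^2\\
&=\|p\|^2+\|r\|^2-\|g-w\|^2.
\end{aligned}$$
Inequality (8) says that $2\langle g,r\rangle-\|r\|^2\le\frac2\alpha[F(z)-F(z^+)]$. Therefore
$$\|p\|^2\le\frac2\alpha[F(z)-F(z^+)]+\|g-w\|^2.$$
Now use $\|G(h)\|^2\le2\|p\|^2+2\|g-h\|^2$ and $\|g-w\|^2\le2\|w-h\|^2+2\|g-h\|^2$. ∎

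When $\nabla F$ is $(1/\alpha)$-Lipschitz on $K$, (8) is the usual smoothness inequality with $g=\nabla F(z)$.

### D.2 One-Step Lyapunov Descent

**Lemma D.2.** *Along every run,*
$$5S_t\le\frac{32}\gamma(\Psi_t-\Psi_{t+1})+35E_t+51\beta.$$

*Proof.* Evaluate $G_x,G_y$ at $z_t$, and write $\Psi':=\Psi(x_{t+1},y_t)$.

**Outer step.** By (3), $\Psi(\cdot,y_t)$ is the smoothing of a $(1+2a)L$-Lipschitz function. Its gradient is $(1/\gamma)$-Lipschitz by Lemma 4.1 and (4). Apply Lemma D.1 on $\mathcal X$ with
$$\alpha=\gamma,\quad F=\Psi(\cdot,y_t),\quad w=w_t,\quad h=\nabla_xf_\delta(z_t),\quad g=\nabla_x\Psi(z_t).$$
Here $g-h=(1+a)\nabla_x\Delta_\delta(z_t)$ and $a\le1$. Corollary 4.3 and $\chi\ge128\kappa^2$ give
$$6\|g-h\|^2\le48\kappa^2\big(\|G_y\|^2+L_{fy}^2\delta^2\big)\le\tfrac38\big(\chi\|G_y\|^2+\beta\big).$$
Thus
$$\|G_x\|^2\le\frac4\gamma(\Psi_t-\Psi')+4\|e_t^x\|^2+\tfrac38\big(\chi\|G_y\|^2+\beta\big). \tag{10}$$

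**Inner step.** Apply Lemma D.1 on $\mathcal Y$ with $\alpha=\lambda$ and
$$F=-f_\delta(x_{t+1},\cdot),\quad w=-v_t,\quad h=-\nabla_yf(z_t),\quad g=-\mathbb E_u\nabla_yf(x_{t+1}+\delta u,y_t).$$
Since $\lambda\le1/L_{fy}$, condition (8) follows by averaging the smoothness inequality for $-f(x_{t+1}+\delta u,\cdot)$ over $u$. By Jensen's inequality and $\mathbb Eu=0$,
$$\|g-h\|^2\le L_{fy}^2\,\mathbb E_u\|x_{t+1}-x_t+\delta u\|^2\le L_{fy}^2\big(\|x_{t+1}-x_t\|^2+\delta^2\big).$$
Using (7) for the outer step and $\chi\gamma^2L_{fy}^2\le1/32$, we get
$$6\chi\|g-h\|^2\le\tfrac38\big(\|G_x\|^2+\|e_t^x\|^2\big)+6\beta.$$
Multiply (9) by $\chi$. Since $\chi/\lambda=a/\gamma$ and $a[F(y_t)-F(y_{t+1})]=\Psi'-\Psi_{t+1}$,
$$\chi\|G_y\|^2\le\frac4\gamma(\Psi'-\Psi_{t+1})+4\chi\|e_t^y\|^2+\tfrac38\big(\|G_x\|^2+\|e_t^x\|^2\big)+6\beta. \tag{11}$$

Adding (10) and (11) yields
$$S_t\le\frac4\gamma(\Psi_t-\Psi_{t+1})+4E_t+\tfrac38(S_t+E_t+\beta)+6\beta.$$
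Multiply by $8$ and rearrange. ∎

### D.3 SPIDER Estimator Tracking

**Lemma D.3.** *The quantities $S$ and $E$ are finite, and $23E\le24\Sigma+S$.*

*Proof.* By Lemma 4.1 and Assumption 3.3, the estimator $g(z;\xi,\hat u)$ has mean $\nabla_xf_\delta(z)$ and variance at most $\bar\sigma_x^2$. By its definition, it is $(dL(\xi)/\delta)$-Lipschitz in $z$.

At a refresh time, independence gives $\mathbb EE_t\le\Sigma$. At any other time, condition on the past. Each of $e_t^x-e_{t-1}^x$ and $e_t^y-e_{t-1}^y$ is then an average of independent centered sample differences. Bounding their variances by second moments, and using $\chi\ge1$, gives
$$\mathbb EE_t\le\mathbb EE_{t-1}+\frac{\chi A_q}q\,\mathbb E\|z_t-z_{t-1}\|^2.$$
Since $\chi\gamma^2\le\lambda^2$, applying (7) to both variables shows that
$$\chi\|z_t-z_{t-1}\|^2\le2\lambda^2(S_{t-1}+E_{t-1}).$$
Together with $A_q\lambda^2\le1/48$, this gives
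$$\mathbb EE_t\le\mathbb EE_{t-1}+\frac1{24q}\,\mathbb E[S_{t-1}+E_{t-1}]. \tag{12}$$

Both mappings have norm at most $L$. Indeed, $\|G_x\|\le\|\nabla_xf_\delta\|\le L$, and $\|G_y\|^2\le\langle\nabla_yf,G_y\rangle\le L\|G_y\|$ because $G_y$ is a feasible direction. So $S$ is finite, and (12) shows inductively that $E$ is finite.

Unroll (12) back to the last refresh and average over $t$. Each increment occurs at most $q$ times, so $E\le\Sigma+(S+E)/24$. ∎

## E Proofs of the Main Results

### E.1 Proof of Theorem 5.1

Sum Lemma D.2 over $t$, use $\Psi_T\ge\Phi_\delta^\star$, divide by $T$, and take expectations:
$$5S\le32D+35E+51\beta.$$
Multiply by $23$ and apply Lemma D.3 to obtain
$$80S\le736D+840\Sigma+1173\beta.$$
Since $D,\Sigma,\beta\ge0$, this implies (5). ∎

### E.2 Proof of Corollary 5.2

We first check that $\ell=\min\{L_{xy},L_{fy}\}$ satisfies (2). This is immediate if $L_{xy}\ge L_{fy}$. Otherwise, for $0<\tau\le1$, consider the Lipschitz function
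$$x\mapsto\frac{f(x,y+\tau(y'-y))-f(x,y)}\tau.$$
Its gradient has norm at most $L_{xy}\|y'-y\|$ almost everywhere. As $\mathcal X_{\bar\delta}$ is convex with nonempty interior, this is also a Lipschitz constant for it. Letting $\tau\downarrow0$ gives (2).

Next, $1-\sqrt{1-t}\le t$ on $[0,1]$ and $\lambda_{\mathrm{qg}}\le1/(2\mu)$, so
$$\frac{C_r}\mu\ge\frac{2L_{xy}^2}{\lambda_{\mathrm{qg}}\mu^3}\ge4\kappa^2. \tag{13}$$
Hence $\chi\ge\max\{1,128\kappa^2\}$. Also $C_e\ge12$, so $A_q\lambda^2\le1/48$. The remaining conditions in (4) follow directly from the hypotheses.

Theorem 5.1 therefore applies with the same $\chi$, $a$, and $\Psi$. Its bound is termwise at most $\mathcal E_T$, because $11\chi\le12C_e$ and $15\chi L_{fy}^2\le12C_\delta$. Its left side dominates the required one because $\chi\ge1$. ∎

### E.3 Proof of Corollary 5.3

The residuals are measurable. By the closed-graph property in Section 3.3, $\mathfrak r_\Phi$ and $\mathfrak r_x(\cdot,y)$ are lower semicontinuous. Integrating $\nabla_yf$ along a segment shows that $f(\cdot,y)-f(\cdot,y')$ is $L_{fy}\|y-y'\|$-Lipschitz. The sum rule then makes $\mathfrak r_x(x,\cdot)$ $L_{fy}$-Lipschitz, so $\mathfrak r_x$ is jointly lower semicontinuous.

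For Lipschitz $F$, Rademacher's theorem and dominated convergence give $\nabla F_\delta(x)=\mathbb E\nabla F(x+\delta u)$. This mean lies in the compact convex set $\partial_\delta F(x)$, as observed by Lin et al. (2022). Apply this to $f(\cdot,y)$ and $\Phi$. Nonexpansiveness and Corollary 4.3 give
$$\mathfrak r_x\le\|G_x\|,\qquad \mathfrak r_\Phi\le\|G_x\|+\kappa\|G_y\|+\kappa\sqrt\nu\,L_{fy}\delta.$$
For any $c>0$, Cauchy–Schwarz yields
$$\mathfrak r_\Phi^2\le(1+2\kappa^2/c)\big(\|G_x\|^2+c\|G_y\|^2+c\nu L_{fy}^2\delta^2\big).$$
With $c=\chi$, all three squared residuals at $z_R$ are at most $\frac{65}{64}(S_R+\beta)$, so (5) gives (6). With $c=1$, Corollary 5.2 and (13) give the other two bounds. The final assertions follow from Jensen's and Markov's inequalities. ∎

### E.4 Proof of Corollary 5.4

We use the parameter scaling of [Z]. Fix $\chi\ge\max\{1,128\kappa^2\}$ and take
$$\gamma=\frac{\delta}{2L\sqrt d},\qquad \lambda=2\chi\gamma,\qquad q=b_y=\lceil\epsilon^{-1}\rceil,\qquad b_x=\lceil96\chi^2dq\rceil.$$
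Then $a=1/2$ and $A_q\lambda^2\le\frac1{96}+L_{y,\mathrm{ms}}^2\lambda^2$, so (4) holds for small $\delta$. Choose $c_\delta$ small, and take
$$B_x=\Theta(d\epsilon^{-2}),\qquad B_y=\Theta(\epsilon^{-2}),\qquad T=\Theta(\Delta_{\mathrm{pot}}\sqrt d\,\delta^{-1}\epsilon^{-2})$$
with sufficiently large constants. The right side of (6) is then at most $\epsilon^2$, and $T\ge q$.

The number of function queries is at most $2\lceil T/q\rceil B_x+4Tb_x=O(Td/\epsilon)$. The number of inner-gradient queries is at most $\lceil T/q\rceil B_y+2Tb_y=O(T/\epsilon)$. These are the stated orders. For the probability statement, run the same construction at accuracy $\sqrt\eta\,\epsilon$ and apply Corollary 5.3. ∎
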